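\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\esp}[1]{\mathbb E\left[#1\right]}
\newcommand{\pr}[1]{\mathbb P\left[#1\right]}
\newcommand{\op}{o_{\mathbb P}}

\begin{document}
\title{On the capacity guaranteed by joining a free server\\ in parallel queues of unequal speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the many-server limit of parallel queues formed of finitely many pools of different speeds, with Poisson arrivals and i.i.d.\ job sizes of law $F$ and mean one. A customer must join a free server if there is one. The allocation is otherwise arbitrary, but may use neither the size of that customer nor the future. We find the largest fraction $\kappa(F)$ of the capacity that this guarantees for all choices of pools: it is the largest asymptotic slope of a concave subsolution of the renewal equation of $F$. At loads below $\kappa(F)$, every such policy is stable, and the proportion of customers who find no free server is exponentially small. At every load in $(\kappa(F),1)$, there are pools for which a simple random rule for choosing among free servers keeps this proportion away from zero, whatever is done when all servers are busy, and makes some of these policies unstable. We have $\kappa(F)=1$ if and only if the renewal function is concave, whereas $\kappa(F)=0$ for constant or lognormal sizes. If the sizes have finite variance and the speeds are within a ratio $R$, all loads below $1/(2+\log R)$ are guaranteed. For constant sizes this bound is asymptotically sharp as $R\to\infty$.
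\end{abstract}
{\bf keywords:} Parallel queues, Loss systems, Heterogeneous servers, Stability, Renewal function;\\
{\bf subject class (MSC 2020):} Primary 60K25, Secondary 60K05, 90B22.

\section{Introduction}

In this paper, we ask how much of the capacity of a large system of parallel queues is secured by the most basic rule of allocation: no customer should join a line while a server is free.

The rule is obeyed by {\em Join the Shortest Workload} (JSW), which is the First Come, First Served (FCFS) queue of \cite{KW55}, by {\em Join the Shortest Queue} (JSQ), and by {\em Join the Idle Queue} \cite{Lu11}. Moyal \cite{Moy15} showed that it does not, by itself, ensure stability at all loads below one. Under his policy J$_{p+1}$SW, a customer who finds all $S$ servers busy joins the one with the $(p+1)$-th smallest workload. His stability condition points to the mechanism: $p$ servers act as a loss system, whose overflow the other $S-p$ must absorb. Moyal and Perry \cite{MP19} developed this analysis for Markovian policies based on queue lengths. Both papers concern a fixed number of identical servers.

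In a large system one expects the overflow to be negligible, so that the details of the policy should cease to matter. Several results support this view. For pools of different speeds, Stolyar \cite{Sto15} proved that the probability of waiting vanishes at any load below one, if the free server is chosen uniformly and the service times have a decreasing hazard rate. Foss and Stolyar \cite{FS17} allowed any service law with finite mean, for identical servers at load below $1/2$, and conjectured that the restriction on the load is only technical. For exponential servers of unequal speeds, Liu and Ying \cite{LY25} obtain vanishing waiting in heavy traffic when the fastest free server is chosen, and B\"uke, Mukhopadhyay and Tekin \cite{BMT26} describe the effect of a general tie-breaking rule for JSQ, which appears on the diffusion scale. On the negative side, Stolyar and Yudovina \cite{SY13} found that a natural balancing rule can make the fluid equilibrium unstable, in a model with several classes of customers. Here there is a single class, and every server can serve every customer.

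\medskip

We determine exactly how far this expectation is correct. We consider Poisson arrivals, i.i.d.\ sizes of law $F$ with mean one, and finitely many pools that grow in proportion to the arrival rate. We allow all non-anticipative policies that use a free server whenever possible and do not look at the size of the incoming customer. The load that they all sustain, for every choice of the pools, is a constant $\kappa(F)$ defined from the renewal equation of $F$ (Theorems \ref{thm:below} and \ref{thm:above}).

It follows that the full capacity is guaranteed if and only if the renewal function of $F$ is concave (Corollary \ref{cor:concave}). This class strictly contains the laws with decreasing hazard rate \cite{Bro80,Yu11}. Thus, in our model, the vanishing of waiting proved in \cite{Sto15} for one policy holds for all of them, and we identify the largest class of laws for which this is true. Outside this class three pools suffice for a counter-example. For constant sizes, lognormal sizes, or Erlang sizes with at least two phases, $\kappa(F)=0$. With suitable pools and a suitable choice among free servers, the probability of waiting then fails to vanish at arbitrarily small loads, even under FCFS or JSQ. The choice need not be adversarial: it is enough to prefer one pool, and to redraw that pool at random from time to time. For sizes of finite variance, a failure at a small load requires a very large ratio of speeds, which we quantify in Theorem \ref{thm:ratio}.

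\bigskip

The constant $\kappa(F)$ is introduced in Section \ref{sec:prelim}. Section \ref{sec:model} presents the model, a simple counter-example and the main results. Section \ref{sec:aux} contains three auxiliary results, two of which give $\kappa(F)$ its meaning. The theorems are proved in Section \ref{sec:proofs}, where all the negative statements are deduced from one criterion, Proposition \ref{prop:criterion}.

\section{Preliminary}
\label{sec:prelim}

\subsection{Main notation}

Throughout, $\sigma$ is a random variable with distribution function $F$, such that $F(0)=0$ and $\esp{\sigma}=1$. We write $\bar F=1-F$ and $x^+=\max(x,0)$. Functions on $\R_+$ are extended by $0$ to the negative half-line, and $g*F(t)=\int g(t-x)\,F(dx)$. The notation $\op(n)$ stands for a random quantity which, divided by $n$, tends to $0$ in probability.

The renewal function is $M=\sum_{k\ge1}F^{*k}$. We use the following standard facts \cite[Chapter V]{Asm03}. The function $M$ is finite, $M(0+)=0$, $M(t)/t\to1$, and $M=F+M*F$. If $g$ and $Z$ are measurable and locally bounded on $\R_+$ and $Z=g+Z*F$, then $Z=g+g*M$. The same implication holds with ``$\le$'' in both places.

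\subsection{Concave subsolutions of the renewal equation}

Let $\mathscr V$ be the set of continuous, concave, non-decreasing functions $V$ on $\R_+$ such that $V(0)=0$ and
\[
G_V:=F+V*F-V\quad\mbox{is non-decreasing.}
\]
The set $\mathscr V$ contains the null function, and the renewal equation reads $G_V=0$. Writing $V'(\infty)=\lim_{t\to\infty}V(t)/t$, we define
\begin{equation}
\label{eq:kappa}
\kappa(F)=\sup_{V\in\mathscr V}V'(\infty).
\end{equation}

\begin{lemma}
\label{lem:kappa}
\begin{itemize}
\item[(i)] $0\le\kappa(F)\le1$, and $\kappa(F)=1$ if and only if $M$ is concave on $\R_+$.
\item[(ii)] $\kappa(F)\le\liminf_{t\downarrow0}F(t)/t$.
\item[(iii)] If $F$ has a density $f\ge\alpha\bar F$ for some $\alpha\ge0$, then $\kappa(F)\ge\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V\in\mathscr V$. By Fubini's theorem and concavity,
\begin{equation}
\label{eq:GV}
G_V(t)=F(t)-\int_0^tV'(t-x)\bar F(x)\,dx\le 1-V'(\infty)\int_0^t\bar F(x)\,dx .
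\end{equation}
Since $G_V$ is non-decreasing and $G_V(0)=0$, we get $0\le G_V\le1-V'(\infty)$. Hence $\kappa(F)\le1$. Also $M-V=G_V+(M-V)*F$, so that $M-V=G_V+G_V*M$ and
\[
0\le M-V\le\bigl(1-V'(\infty)\bigr)(1+M).
\]
If $\kappa(F)=1$, then $M$ is a pointwise limit of concave functions, and is concave. Conversely, if $M$ is concave, then $M\in\mathscr V$ and $M'(\infty)=1$. This proves (i).

For (ii), use $V'(\infty)\,t\le V(t)\le M(t)\le\sum_{k\ge1}F(t)^k$. For (iii), the equality in (\ref{eq:GV}) shows that $V(t)=\alpha t$ belongs to $\mathscr V$.
\end{proof}

By (ii), $\kappa(F)=0$ for lognormal laws, for gamma and Weibull laws of shape larger than one, and whenever $\sigma$ is bounded away from $0$. By (ii) and (iii), $\kappa(F)=f(0+)$ if $F$ has a density $f$ with non-decreasing hazard rate. For instance, $\kappa(F)=1/2$ for the uniform law on $[0,2]$. Brown \cite{Bro80} proved that a non-increasing hazard rate makes $M$ concave, and Yu \cite{Yu11} that the converse is false.

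\section{Join one of $S$ parallel queues of unequal speeds}
\label{sec:model}

A {\em configuration} is a finite family of pairs of positive numbers $(\beta_j,\mu_j)$, one for each pool $j$. Its capacity is $C=\sum_j\beta_j\mu_j$. Its smallest and largest speeds are $\mu_-=\min_j\mu_j$ and $\mu_+=\max_j\mu_j$. Given a {\em load} $\rho\in(0,1)$, we put $\lambda=\rho C$.

In the system of scale $n$, pool $j$ has $\lceil\beta_jn\rceil$ servers of speed $\mu_j$, and $S$ is the total number of servers. Customers arrive at the points $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda n$. Their sizes $\sigma_1,\sigma_2,\ldots$ are i.i.d.\ of law $F$, and independent of the arrival times. A server of speed $\mu$ needs the time $\sigma_k/\mu$ to serve customer $k$. Each server attends its own line in order of arrival, and customers never change lines. The {\em workload} $W_i(t)$ is the time that server $i$ needs to finish the work it holds at $t$. It is right-continuous, and the server is {\em free} when it is zero. The initial workloads are arbitrary and deterministic. A positive initial workload is regarded as a single customer in service.

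\subsection{Admissible allocations}

A customer who finds no free server is called {\em blocked}. A policy is {\em admissible} if
\begin{itemize}
\item[(a)] a customer who is not blocked is sent to a free server, and a blocked customer is either sent to some line or discarded;
\item[(b)] the decision for customer $k$ is a measurable function of $T_1,\ldots,T_k$, of $\sigma_1,\ldots,\sigma_{k-1}$, and of an auxiliary random element independent of the input.
\end{itemize}
Such a policy may know all the workloads. JSW, JSQ, Join the Idle Queue, J$_{p+1}$SW and the pure loss system are admissible, with any choice among free servers that satisfies (b).

Let $D(t)$ be the number of customers blocked in $[0,t]$. Their long-run proportion is measured by
\[
\underline\pi=\liminf_{t\to\infty}\frac{\esp{D(t)}}{\lambda nt},\qquad
\overline\pi=\limsup_{t\to\infty}\frac{\esp{D(t)}}{\lambda nt}.
\]
For a system started empty, let $\zeta$ be the length of the first {\em cycle}, that is, the first time after $T_1$ at which the system is empty. We call the policy {\em stable} if $\esp{\zeta}<\infty$ and if the system empties almost surely from any initial workloads. When the workload vector is a Markov process, this means that the empty state is always reached and is positive recurrent, so that there is a unique stationary law.

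Let $\mathscr G_k$ be the sigma-field generated by the auxiliary element, all the arrival times and $\sigma_1,\ldots,\sigma_k$. Whether customer $k$ is blocked, which server it joins and when its service starts are all $\mathscr G_{k-1}$-measurable, whereas $\sigma_k$ is independent of $\mathscr G_{k-1}$. We shall use two consequences. First, the customers blocked in $[0,t]$ have expected total size $\esp{D(t)}$. Second, suppose that each customer $k$ is selected or not according to an event of $\mathscr G_{k-1}$. Then the successive selected sizes, completed by independent copies of $\sigma$ if they are finitely many, are i.i.d.\ of law $F$ and independent of $\mathscr G_0$ (Doob's optional skipping).

\subsection{A switching preference}

All our negative results use the same rule for choosing among free servers. Let $J(t)$ be the {\em preferred pool} at time $t$. It is drawn uniformly among the pools at time $0$, and again at each point of a Poisson process of rate one, independently of everything else. Its law does not depend on $n$.

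A {\em switching policy} is an admissible policy under which customer $k$ takes a free server of pool $J(T_k)$ whenever that pool has one. All other decisions are arbitrary, except that they may depend on $J$ only through its past. FCFS, JSQ and the loss system all have switching versions, since their definitions leave the choice of the free server open.

The same is true of the policy of \cite{Moy15}. By {\em switching J$_{p+1}$SW} we mean the switching policy that sends each blocked customer to a server with the $(p+1)$-th smallest workload, all remaining choices being made in favor of the smallest index.

We say that a configuration {\em fails at load $\rho$} if there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all initial workloads,
\begin{itemize}
\item[(F1)] every switching policy satisfies $\underline\pi\ge c$;
\item[(F2)] if $1\le S-p\le cn$, switching J$_{p+1}$SW is not stable, and $\liminf_{t\to\infty} t^{-1}\esp{\max_iW_i(t)}>0$.
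\end{itemize}

\subsection{Non-sufficiency}

A load below one is not sufficient in a large system, even when the speeds are comparable.

\begin{proposition}
\label{prop:example}
Let $\sigma=1$ almost surely. The configuration with speeds $(\mu_0,\mu_1,\mu_2)=(1/2,1,2)$ and $(\beta_0,\beta_1,\beta_2)=(1.05,0.55,0.30)$ fails at load $1/1.675<0.6$.
\end{proposition}

Here $\lambda=1$. Suppose that the system is empty, and that the preference goes to pool $0$ for one unit of time, then to pool $1$ and to pool $2$ for half a unit each. No customer leaves during these two units. About $2n$ customers arrive, and there are only about $1.9n$ servers. The proof, given in Section \ref{subsec:ratio}, amounts to showing that such episodes recur at a rate that does not vanish with $n$.

\subsection{Main results}

The constants $c$ and $n_0$ below depend on $F$, $\rho$ and the configuration. They depend neither on the policy nor on the initial workloads.

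\begin{theorem}
\label{thm:below}
Let $\rho<\kappa(F)$. For every configuration there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every admissible policy is stable and satisfies $\overline\pi\le e^{-cn}$.
\end{theorem}

\begin{theorem}
\label{thm:above}
Let $\kappa(F)<\rho<1$. Then some configuration fails at load $\rho$.
\end{theorem}

Neither theorem requires a density, a non-lattice condition or a moment beyond the first.

\begin{corollary}
\label{cor:concave}
The following are equivalent.
\begin{itemize}
\item[(i)] The renewal function of $F$ is concave.
\item[(ii)] For every configuration and every $\rho<1$, all admissible policies are stable once $n$ is large.
\item[(iii)] For every configuration and every $\rho<1$, the supremum of $\overline\pi$ over admissible policies tends to $0$ as $n\to\infty$.
\end{itemize}
The equivalence remains true if (ii) and (iii) are restricted to configurations of three pools.
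\end{corollary}

The configurations used for Theorem \ref{thm:above} have widely spread speeds. At small loads, and for sizes of finite variance, this cannot be avoided.

\begin{theorem}
\label{thm:ratio}
\begin{itemize}
\item[(i)] Suppose that $\esp{\sigma^2}<\infty$. For every configuration with $\mu_+/\mu_-\le R$, the conclusion of Theorem \ref{thm:below} holds at all loads $\rho<1/(2+\log R)$.
\item[(ii)] If $\sigma=1$ almost surely and $R\ge4$, some configuration with $\mu_+/\mu_-=R$ fails at a load smaller than $1/\log R$.
\end{itemize}
\end{theorem}

These results can be read as follows. A fully busy pool need not be completing jobs at its nominal rate, because the jobs in service may all be far from their end. The number $\kappa(F)$ is the lowest fraction of that rate to which a full pool can be brought by timing its admissions. Pools of very different speeds can be brought to this state one after the other, each on its own time scale, so that they are all in it at the same instant. The system then overflows at any load above $\kappa(F)$. When $S-p$ is small compared with $n$, J$_{p+1}$SW hands this overflow to too few servers, as in the splitting described in \cite{Moy15}.

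Note that $\kappa(F)$ is a worst case over configurations, and that a given configuration may sustain more. Theorem \ref{thm:above} says nothing about other rules for choosing a free server, such as the uniform one, and the constant $c$ that its proof provides is very small. We do not treat the boundary case $\rho=\kappa(F)$.

\section{Three auxiliary results}
\label{sec:aux}

\subsection{Completions by busy servers}

We first show that each element of $\mathscr V$ gives a lower bound on the output of the busy servers, valid for all admissible policies. The bound is uniform in time, although the whole past enters its proof.

\begin{lemma}
\label{lem:completions}
Fix a configuration, $V\in\mathscr V$, $\varepsilon>0$, and $h>0$ such that $V(\mu_+h)\le1$. For $t\ge\max_iW_i(0)$, let $\Delta$ be the number of service completions in $(t,t+h]$, and $I$ the number of servers that are free at some instant of $[t,t+h]$. There is $c>0$ such that, for all $n$, all admissible policies and all such $t$,
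\[
\pr{\Delta< V'(\infty)\,Chn-V(\mu_+h)\,I-\varepsilon n}\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
To a server of speed $\mu$, attach the absolutely continuous function
\[
\varphi(s)=V\bigl(\mu(t+h-s)\bigr)-V\bigl(\mu(t-s)\bigr),\qquad s\in\R .
\]
By concavity, $\varphi$ is non-decreasing on $(-\infty,t]$, where it goes from $V'(\infty)\mu h$ to $V(\mu h)$. It is non-increasing on $[t,\infty)$ and vanishes from $t+h$ on. The inequality $G_V(\mu(t-s))\le G_V(\mu(t+h-s))$ reads
\begin{equation}
\label{eq:subharm}
\varphi(s)\le\pr{t<s+\sigma/\mu\le t+h}+\esp{\varphi(s+\sigma/\mu)}.
\end{equation}
If customer $k$ is served during $[s_k,e_k)$, put
\[
\xi_k=\varphi(s_k)-\varphi(e_k)-\ind_{\{t<e_k\le t+h\}},
\]
with the function $\varphi$ of its server. Put $\xi_k=0$ if it is discarded. Only finitely many $\xi_k$ are non-zero, $|\xi_k|\le2$, and (\ref{eq:subharm}) gives $\esp{\xi_k\mid\mathscr G_{k-1}}\le0$.

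The service intervals of a given server are disjoint, and the sum of $\varphi(s_k)-\varphi(e_k)$ over its customers is the integral of $-\varphi'$ over their union. The part of this integral lying before $t$ is at least $V'(\infty)\mu h-V(\mu h)$. The part lying after $t$ is non-negative, and equals $V(\mu h)$ if the server is busy throughout $[t,t+h]$. Summing over the servers,
\[
\sum_k\xi_k\ge V'(\infty)\,Chn-V(\mu_+h)\,I-\Delta .
\]
Moreover $0\le\varphi\le1$ and $\varphi$ has total variation at most $2$. So the sum of $(\varphi(s_k)-\varphi(e_k))^2$ over the customers of a server is at most $2$, and
\[
\sum_k\xi_k^2\le4S+2\Delta .
\]
We conclude by a standard second-order argument (compare \cite{CMS07}). As $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the sequence $\exp\sum_{k\le l}(\theta\xi_k-\theta^2\xi_k^2)$, $l\ge0$, is a supermartingale for $0<\theta\le1/4$. Its limit has mean at most one. On the event of the statement, $\sum_k\xi_k>\varepsilon n$ and $\Delta\le Chn$. The probability of that event is therefore at most
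\[
\exp\bigl(-\theta\varepsilon n+\theta^2(4S+2Chn)\bigr).
\]
Since $S\le n\sum_j(\beta_j+1)$, it remains to take $\theta$ small.
\end{proof}

\subsection{Filling a pool with a small final inflow}

The next result is a converse. In it, $a$ is the rate at which a fluid pool of unit size and unit speed is fed, and $b$ is its occupancy.

\begin{lemma}
\label{lem:feed}
Let $r>\kappa(F)$. There are $T>\delta_0>0$ and a bounded Borel function $a:(-\infty,0]\to\R_+$, vanishing before $-T$, such that $a\le r$ on $[-\delta_0,0]$ and
\[
b(t):=\int_{-\infty}^ta(s)\bar F(t-s)\,ds\quad\mbox{satisfies}\quad b(t)\le1=b(0)\quad\mbox{for all }t\le0 .
\]
\end{lemma}

\begin{proof}
We consider a single server that chooses when to start its jobs, must be busy at time $0$, and tries to avoid a completion in $(0,\delta]$.

\medskip\noindent{\em The value function.}
For $\delta>0$ and a non-increasing $w:\R_+\to[0,1]$, put
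\[
\mathcal Tw(t)=\inf_{0\le s\le t}\bigl\{F(s+\delta)-F(s)+w*F(s)\bigr\}.
\]
The operator $\mathcal T$ is monotone and preserves this class of functions. Hence the iterates $\mathcal T^k1$ decrease to a limit $w_\delta$. By monotone convergence and an exchange of infima, $\mathcal Tw_\delta=w_\delta$. We claim that
\begin{equation}
\label{eq:value}
\limsup_{\delta\downarrow0}\,w_\delta(\infty)/\delta\le\kappa(F).
\end{equation}
For $t\ge0$, set
\[
V_\delta(t)=\frac1\delta\int_0^tw_\delta(s)\,ds,\qquad F_\delta(t)=\frac1\delta\int_0^t\bigl(F(s+\delta)-F(s)\bigr)\,ds .
\]
The function $V_\delta$ is concave and non-decreasing. The function $F_\delta$ is non-decreasing, $F_\delta(t)\le F(t+\delta)$, and $F_\delta\to F$ pointwise by right-continuity. Taking $s=t$ in the fixed point equation and integrating, we see that $F_\delta+V_\delta*F-V_\delta$ is non-decreasing. In particular it is non-negative, so
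\[
V_\delta(t)\le F_\delta(t)+F_\delta*M(t)\le F(t+\delta)\bigl(1+M(t)\bigr).
\]
By Helly's theorem, $V_\delta$ converges pointwise along a sequence realizing the upper limit in (\ref{eq:value}). The limit $V$ is concave and non-decreasing, and it is continuous at $0$ because $V\le F\,(1+M)$. By dominated convergence, $V\in\mathscr V$. Since $V_\delta(t)\ge t\,w_\delta(\infty)/\delta$, we obtain (\ref{eq:value}).

As $M(0+)=0$, we may now fix $\delta$ small, then $L$ large, then $\varepsilon>0$ small, so that
\begin{equation}
\label{eq:choice}
\Bigl(w_\delta(L)+\varepsilon\bigl(1+M(L)\bigr)\Bigr)\bigl(1+M(\delta)\bigr)<r\delta .
\end{equation}

\medskip\noindent{\em A nearly optimal server.}
There is a Borel map $\chi$ such that $s=\chi(t)\in[0,t]$ attains the infimum $\mathcal Tw_\delta(t)$ up to $\varepsilon$. To see this, enumerate the non-negative rationals and the discontinuity points of $w_\delta$, and pick an $\varepsilon/2$-minimizer for each of them. For a general $t$, use the minimizer picked for the first $t'\le t$ in the list with $w_\delta(t')\le w_\delta(t)+\varepsilon/2$.

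Let $e_0=-L$. For $k\ge1$, let $s_k=-\chi(-e_{k-1})$ if $e_{k-1}\le0$, and $s_k=e_{k-1}$ otherwise. Let $e_k=s_k+\sigma_k$. The intervals $[s_k,e_k)$ are disjoint and cover $\R_+$. The index $\nu=\min\{k:e_k>0\}$ has mean at most $1+M(L)$.

Put $\psi(e)=w_\delta(-e)$ for $e\le0$, and $\psi(e)=\ind_{\{e\le\delta\}}$ for $e>0$. On $\{\nu\ge k\}$, the choice of $\chi$ gives
\[
\esp{\psi(e_k)\mid\sigma_1,\ldots,\sigma_{k-1}}\le\psi(e_{k-1})+\varepsilon .
\]
By optional stopping, $\pr{e_\nu\le\delta}\le w_\delta(L)+\varepsilon(1+M(L))$.

Let $A$ be the mean measure of the points $s_k$. Given that an interval of length $\delta$ contains such a point, it contains on average at most $1+M(\delta)$ of them. The first positive point is $e_\nu$, so (\ref{eq:choice}) yields $A((0,\delta])<r\delta$. Finally, since $\sigma_k$ is independent of $s_k$,
\[
b_A(t):=\int_{(-\infty,t]}\bar F(t-s)\,A(ds)=\sum_k\pr{s_k\le t<e_k}.
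\]
This is at most $1$ for all $t$, and equal to $1$ for $t\ge0$.

\medskip\noindent{\em Smoothing.}
Choose $\delta'\in(0,\delta)$ such that $A((0,\delta])\le r\delta'$, and let $a(t)=A((t-\delta',t])/\delta'$. This function is bounded, vanishes before $-L$, and is at most $r$ on $[\delta',\delta]$. The corresponding occupancy at time $t$ is the average of $b_A$ over $[t-\delta',t]$. It is at most $1$, and equals $1$ at $t=\delta$. Moving the time origin to $\delta$ completes the proof.
\end{proof}

\subsection{From rare blocking to stability}

\begin{lemma}
\label{lem:stable}
Fix $n$, and suppose that $\lambda n\,\overline\pi\le\mu_-/4$ for all admissible policies and all initial workloads. Then every admissible policy is stable.
\end{lemma}

\begin{proof}
Choose $h$ such that $\lambda n\int_h^\infty\bar F(\mu_-s)\,ds\le1/4$. Let $t\ge\max_iW_i(0)$. If some workload exceeds $h$ at time $t$, then a customer $k$ with $T_k\le t$ is in service at time $t+h$. Either this customer was blocked, or $\sigma_k>\mu_-(t+h-T_k)$.

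A customer of the second kind exists with probability at most $1/4$. The expected time in $[0,u]$ during which some blocked customer is in service is at most $\esp{D(u)}/\mu_-$. So the time average of $\pr{\max_iW_i(t)\le h}$ has lower limit at least $1/2$. Requiring in addition that nobody arrives in $(t,t+h]$, we obtain
\begin{equation}
\label{eq:empty}
\liminf_{u\to\infty}\frac1u\int_0^u\pr{\mbox{the system is empty at }t}dt\ge\alpha:=\tfrac12e^{-\lambda nh},
\end{equation}
for all admissible policies and initial workloads.

Given the auxiliary element and the input up to time $s$, the system evolves after $s$ under an admissible policy. By (\ref{eq:empty}), the conditional probability that it is ever empty is at least $\alpha$, for every $s$. By L\'evy's zero-one law, it empties almost surely. Applying this from time $T_1$ shows that $\zeta<\infty$ almost surely.

Now start empty, and restart the given policy at the end of each cycle with a new copy of the auxiliary element. The resulting policy is admissible and has i.i.d.\ cycles. By the renewal-reward theorem, the left-hand side of (\ref{eq:empty}) is then $1/(\lambda n\esp{\zeta})$. Thus $\esp{\zeta}<\infty$.
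\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Loads below $\kappa(F)$}

The number of waiting customers can increase only when all the servers are busy. We show that at such an instant it lies, with overwhelming probability, far below one of its recent values. This cannot happen often.

\begin{proof}[Proof of Theorem \ref{thm:below}]
Choose $V\in\mathscr V$ such that $K:=V'(\infty)C>\lambda$. Choose $\lambda'>\lambda$ and an integer $L\ge1$ such that
\[
3\gamma:=KL-\lambda'(L+1)>0 .
\]
Then choose $\delta>0$ so small that $V(\mu_+L\delta)\le1$ and $V(\mu_+L\delta)\,\lambda'(L+1)\le\gamma$.

For $k\ge L$, call $(k\delta,(k+1)\delta]$ the {\em slot} $k$. Let $A_k$ be the number of arrivals in $((k-L)\delta,(k+1)\delta]$. Let $\Delta_k$ and $I_k$ be the quantities of Lemma \ref{lem:completions} for $t=(k-L)\delta$ and $h=L\delta$. The slot is {\em good} if $(k-L)\delta\ge\max_iW_i(0)$ and
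\[
A_k\le\lambda'(L+1)\delta n,\qquad \Delta_k\ge KL\delta n-V(\mu_+L\delta)\,I_k-\gamma\delta n .
\]
Otherwise it is {\em bad}. By Lemma \ref{lem:completions} and the Chernoff bound for Poisson variables, there is $c_1>0$ such that all slots but finitely many are bad with probability at most $2e^{-2c_1n}$. By the Cauchy--Schwarz inequality there is then $c_2$, independent of $n$, such that
\begin{equation}
\label{eq:bad}
\esp{A_k\ind_{\{l\ \mathrm{bad}\}}}\le c_2ne^{-c_1n}\quad\mbox{for all $k$ and all but finitely many $l$.}
\end{equation}

Let $X(t)$ be the number of customers present at time $t$, and $Q(t)$ the number of those who are waiting. Suppose that a customer is blocked at a time $t$ of a good slot $k$. Each server counted in $I_k$ must have received a customer in $((k-L)\delta,t)$, so $I_k\le A_k$. Therefore
\[
\Delta_k\ge(KL-2\gamma)\delta n\ge A_k+\gamma\delta n .
\]
As all the servers are busy at $t$,
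\[
Q(t)=X(t)-S\le X\bigl((k-L)\delta\bigr)-S+A_k-\Delta_k\le Q\bigl((k-L)\delta\bigr)-\gamma\delta n .
\]
The process $Q$ increases only when a customer is blocked. Hence $q_k:=Q(k\delta)$ satisfies
\begin{equation}
\label{eq:q}
q_{k+1}\le\begin{cases}
q_k&\mbox{if nobody is blocked in slot }k;\\
q_{k-L}-\gamma\delta n&\mbox{if slot $k$ is good and somebody is blocked in it};\\
q_k+A_k&\mbox{in all cases.}
\end{cases}
\end{equation}
Put $m_k=\max(q_{k-L},\ldots,q_k)$. By (\ref{eq:q}), $m_{k+1}\le m_k+A_k\ind_{\{k\ \mathrm{bad}\}}$.

Let $\mathcal A_k$ be the event that somebody is blocked in slot $k$ and that the slots $k,\ldots,k+L$ are all good. On $\mathcal A_k$, induction on $l$ in (\ref{eq:q}) gives $q_{l+1}\le m_k-\gamma\delta n$ for $k\le l\le k+L$. Consequently, in all cases,
\[
m_{k+L+1}\le m_k-\gamma\delta n\,\ind_{\mathcal A_k}+\sum_{l=k}^{k+L}A_l\ind_{\{l\ \mathrm{bad}\}} .
\]
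The $m_k$ are non-negative and integrable. Taking expectations, summing over $k$ and using (\ref{eq:bad}),
\[
\limsup_{N\to\infty}\frac1N\sum_{k=L}^N\pr{\mathcal A_k}\le\frac{(L+1)c_2}{\gamma\delta}\,e^{-c_1n}.
\]
The number of customers blocked in slot $k$ is at most
\[
\lambda'(L+1)\delta n\,\ind_{\mathcal A_k}+A_k\sum_{l=k}^{k+L}\ind_{\{l\ \mathrm{bad}\}} .
\]
Using (\ref{eq:bad}) again, we find $\overline\pi\le c_3e^{-c_1n}$, where $c_3$ does not depend on $n$, the policy or the initial workloads. For large $n$ this gives the stated bound, and Lemma \ref{lem:stable} gives stability.
\end{proof}

\subsection{Loads above $\kappa(F)$}

We first reduce the failure of a configuration to a deterministic property. Number the pools $0,\ldots,m$. A {\em plan} on $[0,L]$ is a family of non-negative Borel functions $a_0,\ldots,a_m$ whose sum is constant and equal to $\lambda$. We put
\[
b_j(t)=\int_0^ta_j(s)\bar F\bigl(\mu_j(t-s)\bigr)\,ds,\qquad z_j(t)=\lambda\int_t^\infty\bar F(\mu_js)\,ds .
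\]
Thus $b_j$ is the occupancy that the plan would produce in pool $j$ if that pool were infinite. The function $z_j$, which tends to $0$, will bound the contribution of earlier customers.

\begin{proposition}
\label{prop:criterion}
Suppose that $\lambda<\sum_{j=1}^m\beta_j\mu_j$. Suppose also that there are $0<t_0<t_1<t_2$ and a plan on $[0,t_2]$, with $a_0=\lambda$ on $[0,t_0)$, such that
\begin{gather}
\max_{[0,t_1]}b_0<\beta_0,\qquad \max_{[0,t_1]}b_j+z_j(t_0)<\beta_j\quad(1\le j\le m);\label{eq:fit}\\
\sum_{j=0}^mb_j(t_2)-\lambda(t_2-t_1)F\bigl(\mu_+(t_2-t_1)\bigr)>\sum_{j=0}^m\beta_j .\label{eq:over}
\end{gather}
Then the configuration fails at load $\lambda/C$.
\end{proposition}

\begin{proof}
{\em Step 1: pure plans.}
Call a plan {\em pure} if $a_j=\lambda\ind_{\{J^*=j\}}$ for some step function $J^*$. Any plan can be approximated by a pure one. Cut the time interval into pieces of length at most $h$, and within each piece give pool $j$ a subinterval of length $\lambda^{-1}\int a_j$, the integral being taken over the piece. The primitive $K_j$ of $a_j$ changes by at most $\lambda h$. Since $b_j(t)=\esp{K_j(t)-K_j(t-\sigma/\mu_j)}$, the function $b_j$ changes by at most $2\lambda h$.

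Taking $t_0$ as a cutting point, we may therefore assume that the plan of the statement is pure. Fix $\eta>0$ such that the inequalities (\ref{eq:fit}) and (\ref{eq:over}) hold with a margin of $3\eta$.

\medskip\noindent{\em Step 2: the system seen from a random instant.}
Suppose that (F1) holds for no choice of $c$ and $n_0$. Along some sequence $n\to\infty$, there are then switching policies, initial workloads and times $u_n\ge n(1+\max_iW_i(0))$ such that $\esp{D(2u_n)}=o(nu_n)$. Let $U_n$ be uniform on $[0,u_n]$ and independent of the rest. We include it in $\mathscr G_0$. In Steps 2 to 4, {\em time is measured from $U_n$}. With probability tending to one the initial work is finished before the new origin, and we ignore it. For any fixed $L$, the following facts hold.
\begin{itemize}
\item[(A)] The blocked customers who arrive in $[0,L]$, or are in service at some instant of $[0,L]$, number $\op(n)$. Indeed, a blocked customer $k$ is counted for a set of values of $U_n$ of measure at most $2L+\sigma_k/\mu_-$. So the mean number is at most $(2L+1/\mu_-)\esp{D(2u_n)}/u_n$, once $u_n\ge L$.
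\item[(B)] Call a customer {\em old} if it arrived before the origin and was not blocked. The old customers present in pool $j$ at time $t\ge0$ or later number at most
\[
Z_j(t)=\#\{k:T_k\le0,\ \sigma_k>\mu_j(t-T_k)\}.
\]
Given $U_n$, this is a Poisson variable of mean at most $nz_j(t)$. Hence $\esp{(Z_j(t)-nz_j(t))^+}=O(\sqrt n)$, uniformly in $t$.
\item[(C)] For a pure plan $J^*$ on $[0,L]$, let
\[
N_j(t)=\#\{k:0<T_k\le t,\ J^*(T_k)=j,\ \sigma_k>\mu_j(t-T_k)\}.
\]
Then $\sup_{[0,L]}|N_j-nb_j|=\op(n)$. Indeed, $N_j$ is the difference of two non-decreasing processes with Poisson marginals, whose means are $n$ times fixed continuous functions.
\item[(D)] For $\varepsilon>0$, let $\mathcal E(J^*,\varepsilon)$ be the event that $J\ne J^*$ on a subset of $[0,L]$ of measure at most $\varepsilon$. Given the past up to the origin, its probability is bounded below by a positive constant independent of $n$. This is because $J$ is a finite Markov chain with fixed positive jump rates. On this event, the customers arriving while $J\ne J^*$ number at most $\lambda\varepsilon n+\op(n)$.
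\end{itemize}

\medskip\noindent{\em Step 3: pool $0$ is often almost empty.}
Let $B(t)$ be the number of busy servers of pool $0$. We prove that
\begin{equation}
\label{eq:drain}
\liminf_n\,\pr{B(0)\le\eta n}>0 .
\end{equation}
Choose $r_1,\ldots,r_m\ge0$ with sum $\lambda$, and $\theta>0$, such that $r_j/\mu_j+3\theta<\beta_j$ for all $j\ge1$. Choose $s_0$ such that $z_j(s_0)\le\theta$ for all $j\ge1$. Then choose $L>s_0$ so large that
\begin{equation}
\label{eq:L}
\int_0^Lz_0(t)\,dt+\frac{\lambda(s_0+1)}{\mu_0}<\frac{\eta L}2 .
\end{equation}
By Step 1 applied to the constant plan $(0,r_1,\ldots,r_m)$, there is a pure plan $J^*$ on $[0,L]$ that never uses pool $0$ and satisfies $b_j\le r_j/\mu_j+\theta$ for all $j\ge1$.

Fix $j\ge1$. Pool $j$ may also receive customers who prefer another pool. To handle them, we attach the sizes to the successive admissions, as in Sonderman's comparisons of loss systems \cite{Son79}. Let $\tau_1<\tau_2<\cdots$ be the arrival times in $(s_0,L]$ at which $J=J^*=j$. Let $\tau'_1<\tau'_2<\cdots$ be the positive times at which an arriving customer takes a free server of pool $j$, and let $\hat\sigma_1,\hat\sigma_2,\ldots$ be the sizes of these customers. By optional skipping, the $\hat\sigma_l$, completed if necessary, are i.i.d.\ of law $F$ and independent of the $\tau_l$. So the process
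\[
\hat N(t)=\#\{l:\tau_l\le t<\tau_l+\hat\sigma_l/\mu_j\}
\]
has the law of a process bounded above by $N_j$. By (A), (B) and (C), with probability tending to one, the sum of $\sup_{[0,L]}\hat N$, of $Z_j(s_0)$ and of the number counted in (A) is less than $\beta_jn$.

On this event, we claim that $\tau'_l\le\tau_l$ whenever $\tau_l$ is defined. Assume this for all smaller indices, and assume that the $l$-th admission has not taken place before $\tau_l$. A customer in service in pool $j$ at the time of the arrival $\tau_l$ was blocked, or is old, or was the $i$-th one admitted for some $i<l$. In the last case $\tau_l<\tau'_i+\hat\sigma_i/\mu_j\le\tau_i+\hat\sigma_i/\mu_j$, so $i$ is counted in $\hat N(\tau_l)$. Pool $j$ therefore has a free server. The customer arriving at $\tau_l$ prefers this pool and is admitted, which proves the claim.

Summing over $j\ge1$, the pools $1,\ldots,m$ admit on free servers, during $(0,L]$, at least as many customers as arrive in $(s_0,L]$ while $J=J^*$. Hence, on $\mathcal E(J^*,1)$, at most $\lambda(s_0+1)n+\op(n)$ customers take a free server of pool $0$ during $(0,L]$. By optional skipping and the law of large numbers, the same bound holds for their total size. Adding the old and the blocked customers, we obtain on $\mathcal E(J^*,1)$
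\[
\int_0^LB(t)\,dt\le n\int_0^Lz_0(t)\,dt+\frac{\lambda(s_0+1)n}{\mu_0}+\op(n).
\]
By (\ref{eq:L}) and (D), with probability bounded away from $0$ we have $B\le\eta n$ on at least half of $[0,L]$. Thus $L^{-1}\int_0^L\pr{B(t)\le\eta n}dt$ has a positive lower limit. Since $U_n$ is uniform, $\pr{B(t)\le\eta n}$ differs from $\pr{B(0)\le\eta n}$ by at most $L/u_n$. This proves (\ref{eq:drain}).

\medskip\noindent{\em Step 4: overflow.}
Now let $J^*$ be the pure plan of the statement, with $L=t_2$. By (\ref{eq:drain}) and (D), the event
\[
\{B(0)\le\eta n\}\cap\mathcal E(J^*,\eta/\lambda)
\]
has probability bounded away from $0$. We work on this event. Call a customer arriving in $(0,t_2]$ {\em regular} if $J=J^*$ at its arrival. The other customers of $(0,t_2]$ number at most $\eta n+\op(n)$.

Outside an event of vanishing probability, every regular customer arriving by time $t_1$ takes a free server of its preferred pool. We check this by induction on the arrivals. Let such a customer arrive at time $t$ and prefer pool $j$. By the induction hypothesis, the regular customers in pool $j$ are counted in $N_j(t)$. The blocked customers in service are bounded by (A). The old customers of pool $j$ number at most $B(0)$ if $j=0$. If $j\ge1$, then $t\ge t_0$ and they number at most $Z_j(t_0)$. By the margin in (\ref{eq:fit}), pool $j$ has at most $(\beta_j-\eta)n+\op(n)$ busy servers, with an error term that does not depend on $t$. This completes the induction.

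It follows that a customer counted in some $N_j(t_2)$ is in service at time $t_2$, unless it is not regular, or is blocked, or arrives in $(t_1,t_2]$ with a size at most $\mu_+(t_2-t_1)$. Therefore
\[
S\ge n\Bigl(\sum_jb_j(t_2)-\eta-\lambda(t_2-t_1)F\bigl(\mu_+(t_2-t_1)\bigr)\Bigr)-\op(n)\ge n\Bigl(\sum_j\beta_j+2\eta\Bigr)-\op(n),
\]
on an event of non-vanishing probability. This contradicts $S\le n\sum_j\beta_j+m+1$. So (F1) holds with some constant $c_0>0$.

\medskip\noindent{\em Step 5: instability.}
Under switching J$_{p+1}$SW, let $\Sigma(t)$ be the sum of the $S-p$ largest workloads. A blocked customer $k$ increases it by at least $\sigma_k/\mu_+$. Other arrivals do not decrease it, and between arrivals it decreases at rate at most $S-p$. Thus
\begin{equation}
\label{eq:linear}
\liminf_{t\to\infty}\frac{\esp{\Sigma(t)}}t\ge\frac{c_0\lambda n}{\mu_+}-(S-p),
\end{equation}
which is positive if $S-p\le c_0\lambda n/(2\mu_+)$.

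Suppose that $\esp{\zeta}<\infty$ for such a $p$, and start the system empty. The pair $(W,J)$ is Markov and $J(0)$ is uniform, so the length $\zeta_l$ of the $l$-th cycle satisfies $\pr{\zeta_l>x}\le(m+1)\pr{\zeta>x}$. By the Borel--Cantelli lemma, $\zeta_l/l\to0$ almost surely. No workload exceeds the length of the current cycle, and each cycle contains an arrival, so $\Sigma(t)/t\to0$ almost surely. Now $\mu_-\Sigma(t)$ is at most the total size arrived by $t$, so the variables $\Sigma(t)/t$, $t\ge1$, are uniformly integrable. This contradicts (\ref{eq:linear}), and (F2) follows.
\end{proof}

An admissible policy cannot refuse customers in order to leave servers free. The next result removes this constraint. It adds one very slow pool, of negligible capacity, which takes the unwanted customers.

\begin{lemma}
\label{lem:slow}
Let $(\beta_j,\mu_j)_{1\le j\le m}$ have capacity $C$, and let $\rho<1$. Suppose that there are Borel functions $a_j:[-T,0]\to\R_+$ such that $\sup_t\sum_ja_j(t)<\rho C$ and, for every $j$,
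\[
\int_{-T}^ta_j(s)\bar F\bigl(\mu_j(t-s)\bigr)\,ds\le\beta_j\quad\mbox{on }[-T,0],\quad\mbox{with equality at }t=0 .
\]
Then one pool can be added so that the resulting configuration fails at load $\rho$.
\end{lemma}

\begin{proof}
Put $\lambda_*=\rho C$ and $\gamma=\lambda_*-\sup_t\sum_ja_j(t)>0$. Choose successively $\delta\in(0,T)$, $\theta\in(0,1)$ and $t_0>0$ such that
\[
\lambda_*F(\mu_+\delta)<\frac\gamma4,\qquad\theta\sum_{j=1}^m\beta_j<\frac{\gamma\delta}4,\qquad\lambda_*\int_{t_0}^\infty\bar F(\mu_js)\,ds<\theta\beta_j\quad(1\le j\le m).
\]
Let $t_2=t_0+T$ and $t_1=t_2-\delta$. Multiply the $a_j$ by $1-\theta$, translate them to $[t_0,t_2]$, and set them to $0$ on $[0,t_0)$. For $j\ge1$ we then have $b_j\le(1-\theta)\beta_j$, with equality at $t_2$. The function
\[
g(t)=\int_0^t\Bigl(\lambda_*-\sum_{j=1}^ma_j(s)\Bigr)ds
\]
has slope at least $\gamma$. Put $\beta_0=g(t_1)+\gamma\delta/4$.

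For a speed $\mu_0>0$, the load $\rho$ corresponds to $\lambda=\rho(C+\beta_0\mu_0)$, and $a_0=\lambda-\sum_{j\ge1}a_j$ completes the plan. As $\mu_0\downarrow0$, we have $\lambda\to\lambda_*<C$, and $b_0\to g$ uniformly on $[0,t_2]$ because $F(0+)=0$. So (\ref{eq:fit}) holds for small $\mu_0$. Finally,
\[
\sum_{j=0}^m\bigl(b_j(t_2)-\beta_j\bigr)\longrightarrow g(t_2)-\beta_0-\theta\sum_{j=1}^m\beta_j>\frac{\gamma\delta}2>\lambda_*\delta F(\mu_+\delta).
\]
So (\ref{eq:over}) also holds for small $\mu_0$, and Proposition \ref{prop:criterion} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Fix $r\in(\kappa(F),\rho)$, and let $a$, $b$, $T$, $\delta_0$ be given by Lemma \ref{lem:feed}. Put $a^*=\sup a$, and fix $q>T/\delta_0$. For $1\le j\le m$, let
\[
\mu_j=q^j,\qquad\beta_j=q^{-j},\qquad a_j(t)=a(q^jt).
\]
The capacity is $m$. The occupancy produced by $a_j$ in pool $j$ is $q^{-j}b(q^jt)$. It is at most $\beta_j$, with equality at $t=0$.

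For each $t$, at most one index $j$ satisfies $q^jt\in[-T,-\delta_0)$, and $a_j(t)\le r$ for all the others. Thus $\sum_ja_j\le mr+a^*$, which is less than $\rho m$ for $m$ large. Lemma \ref{lem:slow} concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:concave}]
If $M$ is concave, then (ii) and (iii) follow from Lemma \ref{lem:kappa} and Theorem \ref{thm:below}. Otherwise $\kappa(F)<1$, and it suffices to find three pools that fail at some load $\rho<1$.

Fix $r\in(\kappa(F),1)$, and take $a$, $a^*$, $\delta_0$ as in the previous proof. Let $\beta_1=\mu_1=1$ and $a_1=a$. For a speed $\mu_2$ to be chosen, let $\beta_2=a^*/\mu_2$ and
\[
a_2=a^*\Bigl(\int_0^{\mu_2\delta_0}\bar F(x)\,dx\Bigr)^{-1}\ind_{[-\delta_0,0]}.
\]
The occupancy of pool $2$ is non-decreasing and reaches $\beta_2$ at time $0$. The capacity is $1+a^*$. The sum $a_1+a_2$ is at most $a^*$ before $-\delta_0$, and at most $r+a^*+o(1)$ on $[-\delta_0,0]$ as $\mu_2\to\infty$. So Lemma \ref{lem:slow} applies for $\mu_2$ large and $\rho$ close to $1$.
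\end{proof}

\subsection{Speeds within a given ratio}
\label{subsec:ratio}

The positive part of Theorem \ref{thm:ratio} rests on a comparison with infinite-server queues. For identical servers, such a comparison is the source of the constant $1/2$ in \cite{FS17}. Here we make one comparison for each speed.

\begin{proof}[Proof of Theorem \ref{thm:ratio} (i)]
Number the pools so that $\mu_1\ge\cdots\ge\mu_m$, and put $\mu_{m+1}=0$. Choose $\varepsilon\in(0,1)$ such that
\[
C':=C-(1+\varepsilon)\lambda(1+\log R)>(1+\varepsilon)\lambda .
\]
Call customer $k$ {\em bad} if, for some $j$,
\[
\#\{l<k:\sigma_l>\mu_j(T_k-T_l)\}>(1+\varepsilon)\lambda n/\mu_j,
\]
and {\em good} otherwise.

Suppose that the first customer $k$ blocked after a time $t$ is good. A server that is free at $t$ is occupied at $T_k$ by a customer $l$ who arrived in $(t,T_k)$, and who therefore started service on arrival. If this server belongs to one of the pools $1,\ldots,j$, then $\sigma_l>\mu_j(T_k-T_l)$. So these pools together have at most $(1+\varepsilon)\lambda n/\mu_j$ free servers at time $t$. By summation by parts, the total speed of the free servers is at most
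\[
(1+\varepsilon)\lambda n\sum_{j=1}^m\frac{\mu_j-\mu_{j+1}}{\mu_j}\le(1+\varepsilon)\lambda n\,(1+\log R).
\]
Work, measured in units of size, is thus performed at rate at least $C'n$ at time $t$.

Fix $u>0$, and cut $[0,u]$ at the arrival times of the bad customers. In each piece, take the interval that runs from its left end (excluded) to the arrival of its last good blocked customer (included), if there is one. Let $H$ be the union of these intervals, and $|H|$ its length. Every good customer blocked in $[0,u]$ arrives in $H$, and the work performed during $H$ is at least $C'n|H|$.

A good customer arriving in $[0,u]\setminus H$ starts service at once, and can be served during $H$ only after the next bad arrival. Therefore
\[
C'n|H|\le w_0+\sum_{T_l\in H}\sigma_l+\sum_{k\ \mathrm{bad},\,T_k\le u}(\sigma_k+P_k),\qquad P_k:=\sum_{l<k}\bigl(\sigma_l-\mu_-(T_k-T_l)\bigr)^+,
\]
where $w_0$ is the initial work. With $T_0=0$, put
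\[
Y_k=\sup_{x\ge0}\Bigl(\sum_{T_k<T_l\le T_k+x}(\sigma_l+\varepsilon)-C'nx\Bigr).
\]
Each interval of $H$ starts at $0$ or at a bad arrival, so
\[
\sum_{T_l\in H}(\sigma_l+\varepsilon)\le C'n|H|+Y_0+\sum_{k\ \mathrm{bad},\,T_k\le u}Y_k .
\]
A blocked customer is bad or arrives in $H$. Adding the two inequalities, we get
\begin{equation}
\label{eq:Du}
\varepsilon D(u)\le w_0+Y_0+\sum_{k\ \mathrm{bad},\,T_k\le u}(1+\sigma_k+Y_k+P_k).
\end{equation}

The variables $\sigma_k$ and $Y_k$ are independent of the event that $k$ is bad and $T_k\le u$. The law of $Y_k$ is that of the stationary workload of a stable M/GI/1 queue, and by a change of time scale it does not depend on $n$. Its mean is finite because $\esp{\sigma^2}<\infty$.

We now apply the Mecke formula \cite[Chapter 4]{LP18}, with one added point for the first three terms of the sum in (\ref{eq:Du}) and two added points for $P_k$. Seen from an added arrival, the $j$-th count in the definition of a bad customer is Poisson with mean at most $\lambda n/\mu_j$. A second added point raises it by at most one. The sum in (\ref{eq:Du}) therefore has mean at most
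\[
\lambda nu\Bigl(2+\esp{Y_0}+\frac{\lambda n\,\esp{\sigma^2}}{2\mu_-}\Bigr)\sum_{j=1}^m\pr{1+\Pi_j>(1+\varepsilon)\lambda n/\mu_j},
\]
where $\Pi_j$ is Poisson with mean $\lambda n/\mu_j$. The last sum is exponentially small in $n$. Dividing (\ref{eq:Du}) by $u$ and letting $u\to\infty$ gives the bound on $\overline\pi$, and Lemma \ref{lem:stable} gives stability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio} (ii) and of Proposition \ref{prop:example}]
Let $\sigma=1$ and $\lambda=1$. Fix $m\ge2$ and $q>1$ such that $\ell:=(m-1)(1-1/q)\ge1/2$. Put $d_j=q^{1-j}$ for $1\le j\le m$, and $d_{m+1}=0$. For $0<\varepsilon<d_m/(2m+2)$, take $\mu_0=1/2$, $\mu_j=1/d_j$ for $1\le j\le m$, and
\[
\beta_0=1+\varepsilon,\qquad\beta_j=d_j-d_{j+1}+\varepsilon\quad(1\le j<m),\qquad\beta_m=d_m/2+\varepsilon .
\]
Then $\sum_{j\ge1}\beta_j\mu_j>\ell+1/2\ge\lambda$, and $C>\ell+1$.

Let $t_0=1$, $t_1=2-d_m/2$ and $t_2=2$. Consider the pure plan that uses pool $0$ on $[0,1)$, and pool $j\ge1$ from time $2-d_j$ to time $2-d_{j+1}$. Nothing leaves before time $2$, so $b_j(t)$ is the time devoted to pool $j$ in $[0,t]$. Also $z_j(1)=0$ for $j\ge1$. This gives (\ref{eq:fit}). Since $F(\mu_+(t_2-t_1))=F(1/2)=0$, condition (\ref{eq:over}) reads $2>2-d_m/2+(m+1)\varepsilon$, which is true. By Proposition \ref{prop:criterion}, the configuration fails at load $1/C<1/(\ell+1)$.

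The values $m=q=2$ and $\varepsilon=0.05$ give Proposition \ref{prop:example}. For $R\ge4$, take $q=(R/2)^{1/(m-1)}$, so that $\mu_+/\mu_-=R$. As $m\to\infty$, $\ell$ tends to $\log(R/2)$, which exceeds both $1/2$ and $\log R-1$. For $m$ large, the load is thus smaller than $1/\log R$.
\end{proof}

\end{document}
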